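# An Obstruction to Exact Forward Learning with Top-Down Feedback: Networks of Any Depth with a Narrow ReLU First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

"Forward-only" rules such as PEPITA replace the backward pass by a second forward pass, in which the error displaces the input along a feedback vector $F$. Their success has been attributed to an alignment between forward and feedback weights. We show that, near zero error, this alignment is dictated by the task. We study online learning of a scalar ReLU teacher from Gaussian inputs. The first layer of the student has ReLU units and is narrow compared with the input dimension. The layers above it are arbitrary and may be trained by any method.

With fixed feedback and learning rate, the error almost surely fails to vanish if the mean slope of the teacher along $F$ is not positive, barring exponentially small slopes or learning rates. For random feedback in high dimension, this happens with probability at least $1/2-o(1)$ for every such teacher, and $1-o(1)$ for XOR. For learned feedback, including weight mirroring, we bound the convergence rate by a quantity that can be exponentially small in the depth of the teacher. Finally, for the averaged dynamics of two-layer erf networks of any width, we find an exact stability criterion. In dimension $D$, a random teacher with $M$ hidden units is exactly learnable with probability $2^{-M}$ under random feedback, up to $M\sim D/(2\log D)$ under mirroring, and up to $M\sim 2D$ under the best nonvanishing feedback.

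## 1 Introduction

Backpropagation (BP) solves the credit assignment problem by sending derivatives backward through the network. This is hard to reconcile with biology and costly on dedicated hardware. "Forward-only" algorithms avoid it by running the network twice and comparing the activities. The main examples are the Forward-Forward algorithm (FF) (Hinton, 2022) and PEPITA (Dellaferrera & Kreiman, 2022), which sends the output error to the input through top-down weights $F$.

Srinivasan et al. (2024) developed a theory of PEPITA for two-layer networks. They approximated it by "Adaptive Feedback Alignment" (AFA) and tracked the emergence of alignment in a teacher-student model. They also trained $F$ by weight mirroring (WM), and connected PEPITA to FF. They left open the dynamics of deep networks and the cause of the remaining gap with BP. In particular, it has not been known whether PEPITA can drive the error to zero on a task that the network can represent.

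Our starting point is that the alignment of PEPITA is the slope of the network's output along $F$. Once the network has learned the task, this is the slope of the teacher $y$, which no choice of weights can change. We make the following contributions (Table 1):

*(i)* We consider Gaussian inputs, a scalar ReLU teacher, a narrow ReLU first layer and arbitrary upper layers. With fixed feedback and learning rate $\eta$, online learning has an error floor if $\mathbb E\,\partial_Fy\le0$, unless $\eta\,\partial_Fy$ is exponentially small in the dimension (Sec. 3.3).

*(ii)* If the mean slope is strictly negative and the weights stay bounded, a floor persists for vanishing learning rate and several outputs. For AFA with random feedback it is independent of the dimension (Sec. 3.4).

*(iii)* In the setting of *(i)*, we bound the convergence rate for every bounded schedule of feedback weights and learning rates. The bound is attained up to a constant for a single first-layer unit, and BP is not subject to it (Sec. 4).

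*(iv)* For the averaged dynamics of two-layer erf networks of any width, we show that every teacher unit imposes its own sign condition. This gives sharp capacities for random, mirrored and optimal feedback (Sec. 5).

**Table 1:** Summary of the results. Inputs are Gaussian and labels are noiseless.

| Student | Dynamics | Feedback | Result |
|---|---|---|---|
| Any depth, narrow ReLU first layer | Online | Fixed | Error floor (Theorem 1) |
| Same, with bounded weights | Averaged | Fixed | Error floor (Theorem 2) |
| Any depth, narrow ReLU first layer | Online | Learned | Bound on the rate (Theorem 3) |
| Two layers, erf, any width | Averaged | Fixed or mirrored | Exact criterion (Theorem 4) |

## 2 Background and relevant work

### 2.1 Bio-inspired learning algorithms

Feedback alignment (FA) (Lillicrap et al., 2016) and its direct version (Nøkland, 2016) deliver the error to the hidden units through fixed random weights. WM (Akrout et al., 2019) trains these weights to match the forward ones. PEPITA delivers the error only to the input and lets the forward weights distribute it. Caillon et al. (2025) relate forward-only updates to BP under linearity and orthogonality assumptions.

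### 2.2 Theoretical analyses

We work in the online teacher-student framework of Saad & Solla (1995). In it, Refinetti et al. (2021) showed that FA selects an aligned solution among the equivalent ones, an effect they call degeneracy breaking. The closest precursor of our work is the early-time expansion of Srinivasan et al. (2024), in which the overlap between teacher and feedback sets the initial speed of AFA. We show that the sign of such an overlap decides whether learning can be completed.

Baldi & Sadowski (2016) argued that deep weights need information about the targets. PEPITA supplies such information, so our obstruction is a different one. Wu et al. (2026) bound the error of FF by a plateau and leave open whether the plateau is real. Barzilai & Shamir (2026) prove finite-time lower bounds for stochastic gradient descent by following only the first layer and treating the others as a black box. We adopt this viewpoint, but study arbitrarily long runs. Our use of a determinant follows Liouville's formula, and our sign conditions resemble the positive-real conditions of recursive identification (Ljung, 1977).

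### 2.3 The PEPITA learning rule and its variants

Let $W\in\mathbb R^{K\times D}$ be the first-layer weights, with rows $w_j$, and let $e=\hat y-y$ be the output error. The clean and modulated activities are $h=\sigma(Wx)$ and $h^{err}=\sigma(W(x-Fe))$. We consider four updates:

$$\Delta W=(h-h^{err})(x-Fe)^\top\qquad\text{(PEPITA)},\tag{1}$$

$$\Delta W=(h-h^{err})\,x^\top\qquad\text{(PEPITA with clean input)},\tag{2}$$

$$\Delta W=[(WFe)\odot\sigma'(Wx)]\,x^\top\qquad\text{(AFA)},\tag{3}$$

$$\Delta W=hx^\top-h^{err}(x-Fe)^\top\qquad\text{(PEPITA-Hebbian)}.\tag{4}$$

For ReLU units, Srinivasan et al. (2024) identify eqn. 4 with an unthresholded FF update whose negative sample is $x-Fe$.

## 3 Theoretical analysis of the learning dynamics in deep networks

### 3.1 Teacher-student setup

**Data.** The input is $x=(s,\xi)\sim\mathcal N(0,I_D)$, with $s\in\mathbb R^r$. The teacher $y(s)$ is a nonconstant ReLU network of any depth with scalar output. It is therefore continuous, and affine on each cell of a finite arrangement of hyperplanes. Up to a rotation, this covers all such teachers with $r$ first-layer units. We split $W=(W_s,W_\xi)$ and $F=(F_s,F_\xi)$ accordingly. For rule (4) we only consider a fixed $F$ and count its direction among the coordinates $s$, so that $F_\xi=0$.

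**Student.** Each of the $K$ first-layer units is ReLU or linear. At step $\mu$ the output is $\hat y=G_\mu(h)$. Here $G_\mu$ is **any measurable function** with finite generalization error $\epsilon_g=\frac12\mathbb E_x e^2$. We assume that $W_\xi$ initially has rank $K$, which holds almost surely for the usual random initializations.

**Training.** Each step uses a fresh example and sets $W\leftarrow W-\frac{\eta}{D}\Delta W$. Each row may then be multiplied by any positive number, which covers weight decay and weight normalization. The function $G_\mu$, and $F$ and $\eta$ when they vary, are chosen before the example is drawn. They may depend on the whole past, and even on the teacher. We assume $0<\eta\le B$ and $|F|\le B$, where $|\cdot|$ is the Euclidean or Frobenius norm.

The constants $C$ and $D_0$ depend only on the teacher, $K$ and $B$, and $c>0$ is an absolute constant. A "narrow" first layer means $D\ge D_0$. None of the constants depends on the upper layers.

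The slope of the teacher along the feedback is

$$A(s)=\partial_Fy=F_s\cdot\nabla y(s).$$

Gaussian integration by parts gives $\mathbb EA=F_s\cdot\mathbb E[s\,y]$. The mean slope thus depends only on the best linear approximation of the task.

### 3.2 A shift identity and the volume of the first layer

We follow the volume spanned by the irrelevant components of the weights,

$$\mathcal V=\frac{\det(W_\xi W_\xi^\top)}{\prod_j|w_j|^2}.$$

It is unchanged when rows are rescaled, and $\mathcal V\le1$ by Hadamard's inequality. Learning requires it to shrink.

**Lemma 1.** *Every student satisfies $\epsilon_g\ge \mathrm{Var}(y)\,\mathcal V/(6K+6)$.*

Let $\Pi$ be the diagonal $0/1$ matrix of the units that are active at $x$, with linear units always active. There is a displacement $\Xi$ of the irrelevant coordinates such that $W_\xi\Xi=\Pi WF$. The active units cannot distinguish it from a displacement by $F$. Along $v=F-(0,\Xi)$ the activities $h$ are therefore locally constant, and so is $\hat y$, whatever the upper layers compute. The teacher ignores $\Xi$. Hence

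$$\partial_ve=-A.\tag{5}$$

To first order, one update changes $\log\mathcal V$ by $-\frac{2\eta}{D}\,e\,\Xi\cdot\xi$. Integrating by parts along $v$ turns the mean of this quantity into $-\frac{2\eta}D\mathbb EA$, up to terms that vanish with the error. The second-order term is positive. Appendix A makes this precise at finite $D$.

**Proposition 1 (volume inequality).** *Let $D\ge D_0$, use any of the rules (1)–(4), and set*

$$\delta=\frac{\eta^2}{8K}\,\mathbb EA^2-2\eta\,\mathbb EA.$$

*In one step, $\log\mathcal V$ increases by at least a random amount $X$ such that, conditionally on the past,*

$$D\,\mathbb EX\ge\delta-C(\epsilon_g^{1/6}+\epsilon_g)-\tfrac12\exp(-cD),\qquad \mathbb EX^2\le C(1+\epsilon_g).$$

### 3.3 An error floor for fixed feedback

If $\delta>0$, the volume grows whenever the error is small. Since the volume is bounded, the error cannot be small most of the time (Appendix B).

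**Theorem 1.** *In the setup of Section 3.1, let $D\ge D_0$ and use any of the rules (1)–(4) with fixed $F$ and $\eta$. If $\delta\ge\exp(-cD)$, then almost surely*

$$\liminf_{N\to\infty}\frac1N\sum_{\mu<N}\epsilon_g(\mu)\ \ge\ \frac{\delta^6}{C}.$$

*In particular, this holds if $\mathbb EA\le0$ and $\eta^2\,\mathbb EA^2\ge8K\exp(-cD)$.*

No bound on the weights is assumed, and the student may start arbitrarily close to an exact solution. As an example, take the XOR teacher

$$y=|s_1+s_2|-|s_1-s_2|,\tag{6}$$

which has four ReLU units and the sign of $s_1s_2$. It is even, so $\mathbb EA=0$ for every $F$, and $\delta=\eta^2(F_1^2+F_2^2)/(4K)$.

**Corollary 1.** *Fix the teacher, $K$, $\eta$ and $\kappa>0$. Draw $F$ with independent $\mathcal N(0,\kappa^2/D)$ entries, and let $D\to\infty$. With probability at least $1/2-o(1)$ over $F$, no student of Section 3.1 has a positive probability of achieving $\epsilon_g\to0$. If $\mathbb E[s\,y]=0$, as for XOR and all even teachers, this holds with probability $1-o(1)$.*

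### 3.4 Vanishing learning rate and several outputs

The floor of Theorem 1 decreases with $\eta$. If the mean slope is strictly negative, a floor survives in the averaged dynamics $\dot W=-\mathbb E\,\Delta W$, which describe the limit $\eta\to0$.

Here we allow any fixed number of outputs, so $F$ is a matrix. For rules (1) and (4), count the columns of $F$ among the coordinates $s$ and set $\phi=|F|$. For rules (2) and (3), let $E$ be the span of the $s$-axes and the initial rows of $W$, and let $\phi$ be the norm of the projection of $F$ on $E$.

**Theorem 2.** *Let $F$ be fixed, and let $W$ follow the averaged dynamics for all $t\ge0$, with $W_\xi(0)$ of rank $K$. Suppose that $\hat y$ is at all times a $B$-Lipschitz function of the normalized activities $h_j/|w_j|$, of norm at most $B$ at the origin. If $\bar A=\mathbb E[x^\top Fy]<0$, then*

$$\liminf_{t\to\infty}\frac1t\int_0^t\epsilon_g\ \ge\ \frac1C\left(\frac{|\bar A|}{\phi}\right)^3.$$

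The proof is in Appendix C and does not need $D\ge D_0$. The hypothesis on $\hat y$ holds, for some $B$, in any fixed architecture with Lipschitz activations and bounded weights.

Suppose that $\mathbb E[s\,y^\top]\neq0$ and that $F$ has i.i.d. centered Gaussian entries, independent of the initialization. Then $\bar A<0$ with probability $1/2$. For rules (2) and (3), the space $E$ has dimension $r+K$. The law of $\bar A/\phi$, and hence of the floor, then depends neither on $D$ nor on the scale of $F$.

## 4 Learned feedback, weight mirroring and deeper teachers

### 4.1 A bound on the convergence rate

Training $F$ can correct the sign of $\mathbb EA$, but its relative size is limited by the teacher. Define the *linearity index*

$$\Lambda=\sup_{F:\ \mathbb EA^2>0}\frac{(\mathbb EA)^2}{\mathbb EA^2}\in[0,1].$$

The *rate* of a run with $\epsilon_g\to0$ is $\limsup_N-\frac DN\log\epsilon_g(N)$. This is the decay rate of the error in the usual time $N/D$.

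**Theorem 3.** *In the setup of Section 3.1, let $D\ge D_0$ and use rule (1), (2) or (3). Let the feedback and the learning rate vary arbitrarily within the bound $B$. Almost surely, if $\epsilon_g\to0$, then the rate is at most $8K\Lambda+\exp(-cD)$.*

For XOR we have $\Lambda=0$, so no way of learning the feedback achieves more than an exponentially small rate.

The index can also decay with depth. The sawtooth teacher of Telgarsky (2016) applies the tent map $L$ times to $s_1$. It takes values in $[0,1]$, vanishes outside $(0,1)$, and has slope $\pm2^L$ inside. With $\pi_0=\mathbb P(0<s_1<1)$, we get $|\mathbb Ey'|=|\mathbb E[s_1y]|\le\pi_0$ and $\mathbb Ey'^2=4^L\pi_0$. Hence $\Lambda\le4^{-L}$.

### 4.2 Sharpness and comparison with backpropagation

Consider the student $\hat y=y(Wx)$, which has $K=r$ linear units followed by a frozen copy of the teacher. It belongs to the class of Section 3.1, and $W^*=(I_r,0)$ is an exact solution. Let $L_y$ be the Lipschitz constant of $y$. Let $\lambda$ be the minimum of $\mathbb E(\nabla y^\top Zx)^2$ over $Z\in\mathbb R^{r\times D}$ with $|Z|=1$, which does not depend on $D>r$.

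**Proposition 2.** *Let $D\ge r+2$. The following hold with probability tending to one as the initial weights approach $W^*$.*

*(a) If $\lambda>0$, online BP on $W$ with $\eta=\lambda/(2L_y^4)$ converges with rate at least $\lambda^2/(3L_y^4)$.*

*(b) If $r=1$ and $\Lambda>0$, rule (1) with normalized weights and suitable fixed $F$ and $\eta$ converges with rate at least $\Lambda/2$.*

The proof is in Appendix D. Part (b) shows that the term $8K\Lambda$ is sharp up to a constant when $K=1$.

For XOR, $\nabla y$ is parallel to each coordinate axis on an open set, so $\lambda>0$. For the sawtooth, $\lambda/L_y^2=\mathbb E[s_1^2;\,0<s_1<1]$ does not depend on $L$. On both tasks, BP therefore converges locally at a constant rate.

## 5 On the relationship between PEPITA and Feedback Alignment

### 5.1 An exact criterion for two-layer networks

We now return to the model of Srinivasan et al. (2024), with $\sigma=\mathrm{erf}$, Gaussian inputs and

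$$y=\sum_{m=1}^M\tilde a_m\sigma(\tilde w_m\cdot x),\qquad\hat y=\sum_{j=1}^Ka_j\sigma(w_j\cdot x).$$

The $\tilde a_m$ and $\tilde w_m$ are nonzero, and the $\tilde w_m$ are distinct up to sign. There is no restriction on $D$, $M$ or $K$. We study the averaged dynamics

$$\dot W=-\mathbb E\,\Delta W,\qquad\dot a=-\eta_2\,\mathbb E[e\,h^{err}],\tag{7}$$

with rule (1), (2) or (3) and $\eta_2>0$. Replacing $h^{err}$ by $h$ changes nothing below.

The feedback may be any smooth function of the weights. We call it *mirrored* if it is a positive multiple of $W^\top a$, the ideal outcome of WM. At a zero-error student, define the *margins*

$$\beta_m=\tilde a_m\,\tilde w_m\cdot F.$$

For fixed or mirrored feedback, they are the same at all zero-error students (Appendix E).

**Theorem 4.** *Consider the dynamics of eqn. 7.*

*(a) For every width $K$, the initial conditions that converge to a zero-error student with some $\beta_m<0$ form a set of measure zero.*

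*(b) If the feedback is fixed or mirrored and all $\beta_m>0$, then for every $K\ge M$ a nonempty open set of initial conditions converges exponentially fast to zero-error students.*

For FA with feedback weights $b_j$, the corresponding quantity is $a_jb_j$. The symmetry $(w_j,a_j)\to(-w_j,-a_j)$ reverses its sign, so an aligned copy of the teacher always exists. This is degeneracy breaking. For PEPITA the feedback $w_j\cdot F$ reverses together with $a_j$, so the symmetry does not help. Adding hidden units does not help either. In particular, part (a) applies whenever the teacher decreases somewhere along $F$.

### 5.2 The capacity of top-down feedback

Call a teacher *exactly learnable* if, for some $K$, a set of initial conditions of positive measure converges under eqn. 7 to zero-error students.

**Corollary 2.** *Fix signs $\tilde a_m=\pm1$, and draw the $\tilde w_m$ independently from $\mathcal N(0,I_D/D)$. Fix $\alpha>0$. Limits are taken as $D\to\infty$.*

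*(a) If $F\ne0$ is fixed independently of the teacher, the teacher is exactly learnable with probability $2^{-M}$.*

*(b) With mirrored feedback, this probability tends to $1$ if $M\le(1-\alpha)\frac D{2\log D}$, and to $0$ if $M\ge(1+\alpha)\frac D{2\log D}$.*

*(c) Allow any smooth, nowhere vanishing feedback, chosen with knowledge of the teacher. The probability that some choice makes the teacher exactly learnable tends to $1$ if $M\le(2-\alpha)D$, and to $0$ if $M\ge(2+\alpha)D$.*

The feedback vector acts as a perceptron that must store one pattern $\tilde a_m\tilde w_m$ per teacher unit. Mirroring stores the patterns by Hebb's rule, so (b) matches the Hebbian capacity (McEliece et al., 1987). Part (c) is the capacity of Cover (1965).

## 6 Discussion

Srinivasan et al. (2024) showed that PEPITA acts like FA with a feedback that adapts to the forward weights. Our results identify the cost of this adaptivity. In FA, alignment is a property of the weights and can change while the function stays the same. In PEPITA it is a property of the function. In the settings studied here, it therefore cannot be restored by more depth, better training of the upper layers, weight decay or normalization. The error floors also hold for the version of FF in eqn. 4.

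WM does help. In the two-layer model it raises the number of learnable teacher units from order one to $D/(2\log D)$, within a logarithmic factor of the optimum. It cannot, however, create a linear component in a task that has none.

Our proofs use the fact that the data vary along $F$. If the error entered through input lines that the data never use, the task would not fix the slope along $F$. This suggests a design principle, which we have not analyzed.

## 7 Limitations and future work

We rule out exact learning, not good approximation or high classification accuracy. The floors decrease with the first-layer width, and their exponents are not optimized. For random feedback, the floor of Theorem 1 is polynomially small in $D$.

The results for deep networks need irrelevant Gaussian inputs and a narrow first layer of ReLU or linear units, with no skip connection from the input. The online results assume one output, batch size one and no momentum. We do not cover the time-local version of PEPITA. For XOR with a decaying learning rate or learned feedback, we bound the rate but do not exclude slow convergence.

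Theorem 4 concerns convergence of the weights under the averaged dynamics, and its positive part is local. It remains open whether deep students obey a unit-by-unit criterion, and whether positive margins imply convergence from a random initialization.

## A Proof of the volume inequality

We condition on the past and write $\|e\|=\sqrt{2\epsilon_g}$. The constant $C$ may change from line to line. Multiplying a row by a positive number, and compensating in $G$, multiplies its update by the same number. We may therefore assume $|w_j|=1$.

Let $z=Wx$ and $Q=W_\xi W_\xi^\top$, and let $P$ be the projection on the row space of $W_\xi$. Let $\psi=h-h^{err}$, or $\psi=(WFe)\odot\sigma'(z)$ for AFA. Then $|\psi_j|\le B|e|$. Both $e$ and $\psi$ are functions of $(s,P\xi)$.

### A.1 Proof of Lemma 1

Let $\lambda_0\le1$ be the smallest eigenvalue of $Q$. The other $K-1$ eigenvalues have sum at most $K$, so their product is less than $3$. Thus $\lambda_0\ge\mathcal V/3$.

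Given $z$, the vector $s$ has covariance $(I+W_s^\top Q^{-1}W_s)^{-1}\succeq bI$, where $b=\lambda_0/(K+1)$. We can therefore write $s=s'+\sqrt b\,\zeta$, with $\zeta$ standard Gaussian and independent of $(z,s')$. Conditioning on $s'$ multiplies the variance of the degree-$k$ Hermite component of $y$ by $(1-b)^k$. Hence

$$\|e\|^2\ge\mathbb E\,\mathrm{Var}(y\mid s')\ge b\,\mathrm{Var}(y).\qquad∎$$

### A.2 One step of the determinant

Every rule gives $W_\xi^+=W_\xi-\frac\eta D\psi\tilde\xi^\top$, where $\tilde\xi=\xi-F_\xi e$ for rule (1) and $\tilde\xi=\xi$ otherwise. Set $\Psi=W_\xi^\top Q^{-1}\psi$ and $S=|(I-P)\tilde\xi|^2$. Then

$$\Omega:=\frac{\det Q^+}{\det Q}=\Big(1-\frac\eta D\Psi\cdot\tilde\xi\Big)^2+\frac{\eta^2}{D^2}|\Psi|^2S.\tag{8}$$

Indeed, $W_\xi^+=W_\xi(I-\frac\eta D\Psi\tilde\xi^\top)$. If $\Psi\ne0$, the ratio is unchanged when we replace the rows of $W_\xi$ by an orthonormal basis of their span that starts with $\Psi/|\Psi|$. Only the first row then moves, and $\Omega$ is its squared distance from the span of the others.

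Minimizing eqn. 8 over the length of $\Psi$ gives $\Omega\ge S/(S+|P\tilde\xi|^2)$. In particular, the rank is preserved almost surely. Put $Y=\min(\log\Omega,1)$ and $\Gamma=D|P\tilde\xi|^2/S$. Since $\log(1+u)\le\min(u,\sqrt u)$ for $u\ge0$,

$$DY\ge-\Gamma,\qquad Y^2\le1+\Gamma/D.\tag{9}$$

Given $(s,P\xi)$, the variable $S$ is a noncentral $\chi^2$ with $D-r-K$ degrees of freedom. It dominates the central one, so $\mathbb E[(D/S)^2\mid s,P\xi]\le4$ for $D\ge D_0$. Also $|P\tilde\xi|^2\le2|P\xi|^2+2B^2e^2$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$\mathbb E\big[(\Gamma+4|P\xi|^2)1_{\mathcal E}\big]\le C\big(\mathbb P(\mathcal E)^{1/2}+\|e\|^2\big).\tag{10}$$

We will prove that

$$D\,\mathbb EY\ge\delta-C(\|e\|^{1/3}+\|e\|^2)-\tfrac12\exp(-cD).\tag{11}$$

For $\|e\|>1$ this follows from eqns. 9 and 10, since $\delta\le C$. Assume $\|e\|\le1$ and set $\rho=\|e\|^{2/3}$, which is positive by Lemma 1.

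### A.3 Cutoffs

Consider the arrangement formed by the teacher's hyperplanes and the hyperplanes $z_j=0$. Let $d(x)$ be the distance from $x$ to their union. On each cell, the quantities $A$, $\Pi$ and $\Xi=W_\xi^\top Q^{-1}\Pi WF$ are constant. The vector $\Xi$ can be arbitrarily long, so we truncate. Let $R=\sqrt D/4$ and

$$\chi=\min\{1,(d/\rho-1)_+\},\qquad\theta(e)=\mathrm{sign}(e)\min\Big\{|e|,\ \frac R{\eta|\Xi|},\ \Big(\frac\rho B-|e|\Big)_+\Big\}.$$

On each cell, $\theta$ is a $1$-Lipschitz function of $e$. Define

$$p=\eta|\Xi|e,\qquad\tau=\eta|\Xi|\,\chi\,\theta(e),\qquad\gamma=\frac{\Xi\cdot\xi}{|\Xi|},\qquad\tilde\gamma=\frac{\Xi\cdot\tilde\xi}{|\Xi|}.$$

If $\Xi=0$, drop the middle entry of the minimum and set $\gamma=\tilde\gamma=0$. Let $T$ be $p$ clipped to $[-R,R]$. Then $\tau$ lies between $0$ and $T$, and $|\gamma|\le|P\xi|$.

We use two exceptional events:

$$\mathcal B=\{d<2\rho\}\cup\{B|e|\ge\rho/2\},$$

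$$\mathcal H=\{|P\xi|>\sqrt D/20\}\cup\big\{\big||(I-P)\xi|-\sqrt D\big|>\sqrt D/10\big\}.$$

The bound on the Gaussian density and Chebyshev's inequality give $\mathbb P(\mathcal B)\le C\rho$. Gaussian concentration gives $\mathbb P(\mathcal H)\le\exp(-c_0D)$ for $D\ge D_0$, with $c_0$ absolute. Outside $\mathcal B$ we have $\tau=T$.

Let $q(u)=u^2/4-2u\gamma$. We claim that

$$DY\ge q(\tau)-12\rho^2-(\Gamma+4|P\xi|^2)1_{\mathcal B\cup\mathcal H}-D\,1_{\mathcal H}.\tag{12}$$

On $\mathcal H$, this follows from eqn. 9 and $q(\tau)\le4\gamma^2+R^2/2$. On $\mathcal B\cap\{\tau=0\}$, it follows from eqn. 9.

In all other cases we are outside $\mathcal H$ and $B|e|<\rho<d$. No unit then changes state between the two passes, so $\psi=e\,\Pi WF$ and $\Psi=e\,\Xi$. Eqn. 8 becomes $\Omega=\omega(p/D)$, where

$$\omega(u)=(1-u\tilde\gamma)^2+u^2S.$$

Moreover, $|\tilde\gamma-\gamma|\le\rho$, $|\tilde\gamma|\le\sqrt D/10$ and $D/2\le S\le2D$. The minimizer of $\omega$ has absolute value at most $2|\tilde\gamma|/D<R/D$, so $\Omega\ge\omega(T/D)$. For $u=T/D$ we have $|u\tilde\gamma|\le1/40$ and $\omega(u)\le1.2$. Therefore

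$$1-\frac1{\omega(u)}+2u\tilde\gamma=\frac{u^2\big[(S+\tilde\gamma^2)(1+2u\tilde\gamma)-4\tilde\gamma^2\big]}{\omega(u)}\ge\frac{u^2D}3.$$

Since $Y\ge1-1/\Omega$, we obtain

$$DY\ge T^2/3-2T\tilde\gamma\ge q(T)-12\rho^2.$$

This proves eqn. 12 outside $\mathcal B$. On $\mathcal B$, convexity and $\min q=-4\gamma^2$ give $q(\tau)\le\max(0,q(T))\le q(T)+4\gamma^2$. The claim follows.

Taking expectations and using eqn. 10, with $c=c_0/4$ and $D_0$ large,

$$D\,\mathbb EY\ge\mathbb E\,q(\tau)-C\|e\|^{1/3}-\tfrac12\exp(-cD).\tag{13}$$

### A.4 Integration by parts

Fix a cell and let $v=F-(0,\Xi)$. Then $Wv=(I-\Pi)WF$. Along a segment parallel to $v$ inside the cell, active preactivations are constant and inactive ones stay negative. So $h$ and $\hat y$ are constant, and $e$ is affine with slope $-A$. This is eqn. 5, and it requires no regularity of $G$.

The product of $v$ with the unit normal of any hyperplane of the arrangement is at most $B$ in absolute value. Hence $|\partial_v\chi|\le B/\rho$. The function $g=1_{\rm cell}\,\chi\,\theta(e)$ is bounded, and it is Lipschitz on every line parallel to $v$.

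Gaussian integration by parts on these lines gives $\mathbb E[g\,v\cdot x]=\mathbb E\,\partial_vg$. Since $v\cdot x=F\cdot x-\Xi\cdot\xi$, this reads

$$\mathbb E[1_{\rm cell}\,\tau\gamma]=\eta\,\mathbb E\Big[1_{\rm cell}\Big(\chi\theta'(e)A+\theta(e)(\chi\,F\cdot x-\partial_v\chi)\Big)\Big],$$

where $\theta'$ is the right derivative. Let $\varphi=\eta A/(8K)$, which is bounded by $C$ and constant on cells. Multiply by $1-\varphi$ and sum over the cells. Since $|\theta(e)|\le|e|$ and $\|e\|/\rho=\|e\|^{1/3}$,

$$\big|\mathbb E[(1-\varphi)\tau\gamma]-\eta\,\mathbb E[(1-\varphi)A\,\chi\theta'(e)]\big|\le C\|e\|^{1/3}.\tag{14}$$

Next, $\tau^2/8\ge2\varphi\tau\gamma-8\varphi^2\gamma^2$. Because $\varphi$ depends only on $s$, we also have $\mathbb E[\varphi^2\gamma^2]\le\mathbb E[\varphi^2|P\xi|^2]=K\,\mathbb E\varphi^2$. Together with eqn. 14, these give

$$\mathbb E\,q(\tau)\ge\mathbb E\Big[\frac{\tau^2}8-2\eta(1-\varphi)A\,\chi\theta'(e)\Big]-8K\,\mathbb E\varphi^2-C\|e\|^{1/3}.$$

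We now replace $\chi\theta'(e)$ by $1$. This changes the integrand by at most $C$, and only in two cases. The first is the event $\mathcal B$, which costs $C\rho$. The second is $|\tau|=R$, where the term $\tau^2/8=D/128$ covers the change if $D\ge D_0$. Therefore

$$\mathbb E\,q(\tau)\ge-2\eta\,\mathbb EA+2\eta\,\mathbb E[\varphi A]-8K\,\mathbb E\varphi^2-C\|e\|^{1/3}=\delta-C\|e\|^{1/3}.$$

With eqn. 13, this proves eqn. 11.

### A.5 The row norms

Split $x=x_1+x_2$, with $x_1=(s,P\xi)$. The vector $x_2$ is orthogonal to every $w_j$ and independent of $e$. For each rule, $w_j^+$ differs from $w_j-\frac\eta D\psi_jx_2$ by at most $\frac CD(|e||x_1|+e^2)$. For rule (4) this uses $|h_j^{err}|\le|x_1|+B|e|$. Hence $|w_j^+|\le1+u$, where

$$u=\frac CD\Big(|e||x_1|+e^2+\frac{e^2|x_2|^2}D\Big),\qquad\mathbb Eu\le\frac CD(\|e\|+\|e\|^2).$$

Set $X=Y-2K\log(1+u)$, which is at most the increment of $\log\mathcal V$. Its mean is bounded below by eqn. 11 and $\log(1+u)\le u$. Its second moment is bounded by eqns. 9 and 10 and $\log^2(1+u)\le u$. This proves Proposition 1. ∎

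## B Proofs for online learning

Let $U_N=\sum_{\mu<N}(1+\epsilon_g(\mu))$, and let $\mathbb E_\mu$ condition on the past at step $\mu$. The martingale $\sum_\mu(X_\mu-\mathbb E_\mu X_\mu)/U_{\mu+1}$ is bounded in $L^2$, because $\sum_\mu(U_{\mu+1}-U_\mu)/U_{\mu+1}^2\le2$. By Kronecker's lemma, $\sum_{\mu<N}(X_\mu-\mathbb E_\mu X_\mu)=o(U_N)$ almost surely.

Let $\bar\epsilon_N$ and $\bar\delta_N$ be the averages of $\epsilon_g$ and $\delta$ over the first $N$ steps. Proposition 1 and Jensen's inequality give, almost surely,

$$\frac DN\log\mathcal V(N)\ge\bar\delta_N-C(\bar\epsilon_N^{1/6}+\bar\epsilon_N)-\tfrac12\exp(-cD)-o(1+\bar\epsilon_N).\tag{15}$$

**Theorem 1.** The left side of eqn. 15 is nonpositive. If $\ell=\liminf\bar\epsilon_N$ is finite, then $C(\ell^{1/6}+\ell)\ge\delta/2$. Since $\delta\le C$, this gives $\ell\ge\delta^6/C$. ∎

**Corollary 1.** Take $B=\max(\eta,2\kappa)$, so that $|F|\le B$ with probability $1-o(1)$. The variable $\mathbb EA$ is symmetric, and it vanishes if $\mathbb E[s\,y]=0$. Also $\mathbb EA^2=F_s^\top\mathbb E[\nabla y\nabla y^\top]F_s$, where the matrix is fixed, nonzero and positive semidefinite. Hence $\mathbb EA^2\ge D^{-2}$ with probability $1-o(1)$, and Theorem 1 applies whenever also $\mathbb EA\le0$. ∎

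**Theorem 3.** Minimizing over $\eta$ gives $\delta\ge-8K\Lambda$ at every step. If $\epsilon_g\to0$, then $\bar\epsilon_N\to0$. Eqn. 15 gives $\liminf\frac DN\log\mathcal V(N)\ge-8K\Lambda-\exp(-cD)$, and Lemma 1 transfers this bound to $\epsilon_g$. ∎

## C Proof for the averaged dynamics

We keep the notation of Appendix A. For all four rules, $\dot W_\xi=-\mathbb E[\psi\xi^\top]$. Since $\psi$ is independent of $(I-P)\xi$, the row space of $W_\xi$ is constant while its rank is $K$. For rules (2) and (3), the rows of $W$ thus stay in $E$. Projecting $F$ on $E$ then changes neither the dynamics nor $\bar A$. We may therefore assume $|F|=\phi$ in all cases. We show that

$$\frac{d}{dt}\log\mathcal V\ge-2\bar A-C\phi\|e\|^{2/3}.\tag{16}$$

By hypothesis, $\|e\|\le C$ and $e$ is $C_1$-Lipschitz in $x$, with $C_1\le C$.

First let $\psi=h-h^{err}$. At fixed $s$, this is a Lipschitz function of $z$, and $z$ has a density. Integration by parts gives $\dot W_\xi=-\mathbb E[\partial\psi/\partial z]\,W_\xi$, so

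$$\frac d{dt}\log\det Q=-2\,\mathbb E\,\mathrm{tr}\frac{\partial\psi}{\partial z}.$$

On the open set where $|z_j|>\phi|e|$ for all $j$, we have $\psi=\Pi WFe$. Inactive units do not affect $\hat y$, so the trace there equals $\mathrm{tr}(\frac{\partial\hat y}{\partial z}WF)=\mathrm{div}(F\hat y)$. Elsewhere both quantities are bounded by $C$. Moreover,

$$\mathbb E\,\mathrm{div}(F\hat y)=\mathbb E[x^\top F\hat y]\le\bar A+\phi\|e\|,\qquad\Big|\frac d{dt}\log|w_j|\Big|\le C\phi\|e\|.$$

It remains to prove $\mathbb P(|z_j|\le\phi|e|)\le C\phi\rho$, where $\rho=\|e\|^{2/3}$.

If $\phi C_1>1/2$, this probability is at most $\mathbb P(|z_j|\le\rho)+\phi^2\|e\|^2/\rho^2\le C\rho\le 2CC_1\phi\rho$.

If $\phi C_1\le1/2$, let $e_0=e(x-z_jw_j)$, which is independent of $z_j$. The event implies $|z_j|\le2\phi|e_0|$, so its probability is at most $2\phi\,\mathbb E|e_0|$. Finally,

$$\mathbb E|e_0|\le\mathbb E\big[\,|e|\ \big|\ |z_j|\le\rho\big]+C_1\rho\le C\|e\|/\sqrt\rho+C_1\rho\le C\rho.$$

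This proves eqn. 16 for rules (1), (2) and (4). For AFA, apply it to rule (2) with feedback $uF$, divide by $u$, and let $u\downarrow0$ by dominated convergence.

Eqn. 16 also shows that the rank never drops. Integrating it, and using $\mathcal V\le1$ and Jensen's inequality, proves Theorem 2. ∎

## D Local convergence

Let $Z=W-W^*$. We use a standard supermartingale argument, as in Tan & Vershynin (2019). Suppose that $\mathbb E|Z^+|^2\le(1-k/D)|Z|^2$ whenever $|Z|\le z_*$. Then $(1-k/D)^{-\mu}|Z_\mu|^2$, stopped on leaving this ball, is a nonnegative supermartingale. The ball is never left with probability at least $1-|Z_0|^2/z_*^2$. On that event the rate is at least $k$, since $\epsilon_g\le L_y^2|Z|^2/2$.

**(a)** The BP update is $\Delta W=e\,\nabla y(Wx)\,x^\top$. If $Wx$ and $s$ lie in the same cell of the teacher, its inner product with $Z$ equals $(\nabla y(s)^\top Zx)^2$. Both quantities are always bounded by $L_y^2|Zx|^2$, and the probability of different cells tends to zero with $Z$. Using $\mathbb E[|Zx|^2|x|^2]=(D+2)|Z|^2$, we obtain

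$$\frac{\mathbb E|Z^+|^2}{|Z|^2}\le1-\frac{2\eta\lambda}D+\frac{2\eta^2L_y^4}D+o(1)=1-\frac{\lambda^2}{2L_y^4D}+o(1).$$

**(b)** Take $F=(\mathrm{sign}\,\mathbb Ey',0)$ and $\eta=\mathbb EA/\mathbb EA^2$, and normalize the single row after each step. By rotational symmetry in $\xi$, we may let $Z\to0$ along the sphere with $Z/|Z|\to(0,n)$, for a fixed unit vector $n$. Then, almost surely,

$$Z^+/|Z|\to\big(0,\ n-\tfrac\eta DA\,(n\cdot\xi)\,\xi\big).$$

Normalization at most doubles the distance to $W^*$, so $|Z^+|/|Z|$ is bounded by a polynomial in $|x|$. By dominated convergence,

$$\frac{\mathbb E|Z^+|^2}{|Z|^2}\to1-\frac{2\eta\,\mathbb EA}D+\frac{\eta^2(D+1)\,\mathbb EA^2}{D^2}=1-\frac\Lambda D\Big(1-\frac1D\Big)<1-\frac\Lambda{2D}.$$

This proves Proposition 2. ∎

## E Proofs for two-layer networks

### E.1 Zero-error students

For nonzero vectors $w$ that are distinct up to sign, the functions $\sigma(w\cdot x)$ and $\sigma'(w\cdot x)x_i$ are linearly independent. To see this, suppose that

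$$\sum_w\big[\alpha_w\sigma(w\cdot x)+(b_w\cdot x)\,\sigma'(w\cdot x)\big]=0.$$

Restrict to a generic line $x=tn$, for which the numbers $c_w=w\cdot n$ are nonzero and have distinct squares. Differentiating in $t$ gives

$$\sum_w\big[\alpha_wc_w+(b_w\cdot n)(1-2c_w^2t^2)\big]\exp(-c_w^2t^2)=0.$$

The decay rates are distinct, so every bracket vanishes. Thus $\alpha_w=0$ and $b_w\cdot n=0$. Since $n$ is generic, $b_w=0$.

Now group the nonzero rows of a zero-error student into classes $w_j=\pm w$. By independence, the signed sum $\sum\pm a_j$ over a class is $\tilde a_m$ if $w=\tilde w_m$, and is zero for a class that contains no teacher vector. Hence $\sum a_jw_j$ over the class is $\tilde a_m\tilde w_m$ or zero. In particular, $W^\top a=\sum_m\tilde a_m\tilde w_m$ at every zero-error student.

### E.2 Proof of Theorem 4

The vector field of eqn. 7 has the form $-\mathbb E[e\,u]$, with $u$ smooth in the weights. At zero error its Jacobian is therefore $-\mathbb E[u\,g^\top]$, where $g$ is the gradient of $\hat y$ with respect to the weights. The dependence of $F$ on the weights does not contribute. For unit $j$,

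$$u_j=\big((w_j\cdot F)\,\sigma'(z_j)\,x,\ \eta_2\sigma(z_j)\big),\qquad g_j=\big(a_j\sigma'(z_j)\,x,\ \sigma(z_j)\big).$$

The nonzero eigenvalues of $\mathbb E[u\,g^\top]$ are those of the integral operator with kernel $\Theta(x,x')=g(x)\cdot u(x')$. Since $\sigma'$ is even, summing over classes gives

$$\Theta(x,x')=\sum_m\beta_m\,\sigma'(\tilde w_m\cdot x)\,\sigma'(\tilde w_m\cdot x')\;x\cdot x'+\eta_2\sum_j\sigma(w_j\cdot x)\,\sigma(w_j\cdot x').$$

This kernel is symmetric, and its first sum involves only the teacher and $F$.

**(a)** Suppose $\beta_m<0$. By linear independence, some function $f$ is orthogonal to all the functions appearing in $\Theta$ except $\sigma'(\tilde w_m\cdot x)x_1$. Then $\langle f,\Theta f\rangle<0$, so the Jacobian has a positive eigenvalue.

We use the following theorem of Lee et al. (2019). For a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

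A convergent trajectory stays in a ball of integer radius. Cut off the vector field smoothly outside a larger ball, and apply the theorem to its time-one map. A countable union over the radii proves (a).

**(b)** Take $M$ units equal to the teacher's. Give the other units zero output weights and nonzero rows, with all $K$ rows distinct up to sign. Let $q$ be the deviation of the extra rows from this point, and $p$ the deviation of all other weights.

The error vanishes when $p=0$. Near the chosen point we thus have

$$\dot p=-(\Sigma H+o(1))\,p,\qquad|\dot q|\le C|p|.$$

Here $H$ is the Gram matrix of the corresponding entries of $g$, which is positive definite by Section E.1. The matrix $\Sigma$ is diagonal with positive entries $\beta_m/\tilde a_m^2$ and $\eta_2$. Hence $p^\top Hp$ decays exponentially while the trajectory stays nearby, and $q$ moves by at most $C|p(0)|$. A trajectory that starts close enough therefore stays nearby and converges exponentially fast. ∎

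### E.3 Proof of Corollary 2

The vectors $v_m=\tilde a_m\tilde w_m$ are independent with law $\mathcal N(0,I_D/D)$, and $\beta_m=v_m\cdot F$. In cases (a) and (b), the margins are almost surely nonzero. By Theorem 4, the teacher is then exactly learnable if and only if all of them are positive.

**(a)** The signs of the margins are independent and uniform.

**(b)** At zero error, $F$ is a positive multiple of $\bar v=\frac1M\sum_mv_m$. This vector is independent of the differences $v_m-\bar v$. The variables $\sqrt D\,v_m\cdot\bar v/|\bar v|$ are therefore jointly distributed as

$$\sqrt{\chi^2_D/M}+\zeta_m-\bar\zeta,$$

where the $\zeta_m$ are standard Gaussians, independent of each other and of $\chi^2_D$, and $\bar\zeta$ is their average. All margins are positive exactly when $M\,[\max_m(\bar\zeta-\zeta_m)]^2<\chi_D^2$. In probability, the right side is $(1+o(1))D$. The left side is $(2+o(1))M\log M$ if $M\to\infty$, and it is bounded if $M$ is bounded. This gives the stated threshold.

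**(c)** If the $v_m$ lie in an open half-space through the origin, a constant feedback works by Theorem 4(b). Otherwise, being in general position, they lie in no closed half-space through the origin either. Every nonzero $F$ then has a negative margin, and Theorem 4(a) applies.

By Wendel (1962), $M$ independent, symmetrically distributed points in general position in $\mathbb R^D$ lie in such a half-space with probability

$$2^{1-M}\sum_{i=0}^{D-1}\binom{M-1}{i}.$$

By the law of large numbers, this tends to $1$ for $M\le(2-\alpha)D$ and to $0$ for $M\ge(2+\alpha)D$. ∎
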